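\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\DD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Determining the Combinatorial Structure of Arbitrary ReLU Networks from Cells of up to Half the Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masden showed that, for a generic and supertransversal ReLU network, the sign sequences of the vertices determine the face poset of the canonical polyhedral complex. We remove both hypotheses, and we replace the vertices by the cells of any one dimension $k\le d/2$, where $d$ is the input dimension. After the complex is truncated at infinity, it is determined by the sign sequences of its $k$-cells and the tangencies of bent hyperplanes to $k$-cells. There are no tangencies if $k=0$ or if the network satisfies Masden's hypotheses. The bound is sharp for every $d\ge2$: when $k>d/2$, reconstruction fails even for generic, supertransversal networks with two hidden layers. We also find exactly when the sign sequence complex is cubical. Finally, we list the vertices and unbounded edges of an arbitrary network in time polynomial in the sizes of input and output, with $d$ part of the input. For the vertices alone this is impossible unless $\mathrm{P}=\mathrm{NP}$.
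\end{abstract}

\section{Introduction}

A ReLU network $F$ divides its input space $\R^d$ into the cells of its canonical polyhedral complex $\CC(F)$ \cite{gl}. The incidences among these cells govern, among other things, the topology of the decision boundary. Masden \cite{masden} labeled each cell by the signs which the neurons take on it. For generic, supertransversal networks she proved that the labels form a pure cubical complex dual to $\CC(F)$, so that the labels of the vertices determine the face poset. She also showed, by an example in the plane, that the labels of the top-dimensional regions do not.

Two questions remain. The first concerns the hypotheses. They hold for almost all parameters, but they can fail for structural reasons, such as zero biases, shared weights or integer weights. The conclusion then fails too. For instance, a network without biases has at most one vertex, however complicated its complex is. The second question concerns the dimensions between $0$ and $d$. The labels of the $k$-cells carry less information as $k$ grows, and one would like to know where they stop being sufficient. We answer both questions, and our contributions are as follows.

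\begin{itemize}
\item Without any genericity or transversality assumption, we reconstruct all sign sequences and face relations from the $k$-dimensional cells and tangencies of the truncated complex, for any $k\le d/2$ (Theorem \ref{thm:main}). Masden's reconstruction theorem is the case $k=0$ for generic, supertransversal networks.
\item We show that $d/2$ is the exact threshold in every dimension $d\ge 2$, already within Masden's class of networks (Theorem \ref{thm:sharp}).
\item We replace her sufficient condition for the sign sequence complex to be cubical by a necessary and sufficient one (Theorem \ref{thm:cubical}).
\item We compute the data for $k=0$ in output-polynomial time for arbitrary networks. In the cubical case we need only polynomial memory (Theorem \ref{thm:alg}).
\end{itemize}

\section{Related work}

The complex $\CC(F)$ was introduced by Grigsby and Lindsey \cite{gl}, and the closest work to ours is \cite{masden}. Later studies of its face structure keep the same kind of hypotheses. Berzins \cite{berzins} extracts the complex of a generic network on a bounded domain by subdividing edges, with time and memory linear in the number of vertices. Gaines and Bi \cite{gb} bound the average degree and diameter of the adjacency graph of regions under Masden's assumptions. Indexing the cells of an arbitrary network by sign sequences is standard (see, for example, \cite{gm}), and we regard Lemma \ref{lem:cells} as folklore.

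Reconstruction from skeleta has a long history, surveyed in \cite{bayer}. Perles and Dancis \cite{dancis} recovered simplicial spheres and manifolds from skeleta of about half the dimension, by detecting missing faces homologically. Rowlands \cite{rowlands} extended this to closed manifolds which are subcomplexes of a cube. We owe the idea of a homological test to these papers. When the sign sequence complex is cubical, Theorem \ref{thm:main} is a version of Rowlands' theorem with boundary, and we claim little novelty for that case. For an arbitrary network the dual cells need not be cubes or simplices, so these results do not apply. Indeed, a general polytope is determined only by its skeleton of codimension two \cite{bayer}.

We work instead one neuron at a time, using a reconstruction lemma for hyperplane sections of arbitrary polytopes. It strengthens the fact, due to Bezdek, Bisztriczky and Connelly \cite{bbc}, that no hyperplane cuts every $k$-face of a $d$-polytope when $1\le k\le d/2$. Neighborly cubical polytopes \cite{jz} show that Rowlands' bound is sharp for spheres. Our examples must come from fully-connected networks and agree at infinity, and we construct them directly.

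Our algorithms adapt the double description method \cite{dd}, edge subdivision \cite{berzins} and reverse search \cite{af}. For a single layer, the output-polynomial bound is akin to Seymour's generation of the hyperplanes of a matroid \cite{seymour}. The hardness statement is a short consequence of \cite{fgs}.

\section{The sign sequence complex of an arbitrary network}

This section and the next state the results. All proofs are in Appendix \ref{app}.

\subsection{Preliminaries}

A \emph{network} on $\R^d$ is a list of \emph{node maps}
\begin{equation}\label{eq:net}
z_i(x)=a_i\cdot x+b_i+\sum_{j<i}w_{ij}\relu(z_j(x)),\qquad 1\le i\le N,
\end{equation}
with output $F=z_N$. This includes fully-connected networks and allows skip connections. The zero set of a node map is a \emph{bent hyperplane}.

Throughout, $z_1,\dots,z_d$ are affine with linearly independent gradients. For fully-connected networks this loses nothing. All their node maps factor through the quotient by the kernel of the first weight matrix, so we may pass to that quotient and then reorder the first layer.

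The \emph{sign sequence} of a point is $s(x)=(\sgn z_i(x))_i\in\{-1,0,1\}^N$, and $\Sg(F)$ is the set of sign sequences which occur. Write $\tau\le\sigma$ if $\tau_i\in\{0,\sigma_i\}$ for all $i$. Two sequences are \emph{compatible} if they nowhere have opposite nonzero entries. They then have a least upper bound, their \emph{join}. The cells of $\CC(F)$ are the sets $C_\sigma=\{x:s(x)\le\sigma\}$ with $\sigma\in\Sg(F)$. In particular, cells are closed.

\begin{lemma}\label{lem:cells}
Let $F$ be any network and $\sigma\in\Sg(F)$. Then $C_\sigma$ is a polyhedron containing no line, all node maps are affine on it, and its relative interior is $s^{-1}(\sigma)$. Its nonempty faces are the $C_\tau$ with $\tau\in\Sg(F)$ and $\tau\le\sigma$. The join of two compatible elements of $\Sg(F)$ belongs to $\Sg(F)$.
\end{lemma}

Thus $(\Sg(F),\le)$ is the face poset of $\CC(F)$.

\subsection{When the sign sequence complex is cubical}

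As in \cite{masden}, identify a sign sequence with the face of $[-1,1]^N$ whose center it is. Call $F$ \emph{simple} if no point lies on more than $d$ bent hyperplanes. Generic, supertransversal networks are simple \cite{masden}. A simple network may have parallel hyperplanes, so it need not be generic.

\begin{theorem}\label{thm:cubical}
The set $\Sg(F)$ is a subcomplex of $[-1,1]^N$ if and only if $F$ is simple. In that case it is pure of dimension $d$, and the codimension of $C_\sigma$ is the number of zeros of $\sigma$.
\end{theorem}

So the cubical structure is unavailable beyond simple networks. The reconstruction theorem nevertheless extends to them all.

\subsection{Reconstruction from the cells of one dimension}

Put $z_0=T-|z_1|-\dots-|z_d|$, with $T$ so large that $z_0>0$ at every vertex of $\CC(F)$, and let $B=\{z_0\ge0\}$. For $d\le n\le N$, let $\Cb_n$ be the decomposition of $B$ according to the signs of $z_0,\dots,z_n$. The map $z_0$ has the form \eqref{eq:net} when listed after $z_d$, so Lemma \ref{lem:cells} describes each $\Cb_n$. We call $\Cb(F)=\Cb_N$ the \emph{truncated complex}.

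Each cell $C_\sigma$ gives the polytope $C_\sigma\cap B$ of $\Cb(F)$, with sign sequence $(1,\sigma)$. Each unbounded cell also gives an \emph{end} $C_\sigma\cap\partial B$, of one dimension less, with sign sequence $(0,\sigma)$. These are all the cells, so the sign sequences do not depend on $T$.

\begin{defn}
For $d<n\le N$, a cell of $\Cb_{n-1}$ is \textbf{tangent} if the set of signs which $z_n$ takes on it is $\{0,1\}$ or $\{0,-1\}$. The \textbf{$k$-record} $\DD_k(F)$ consists of two sets: the sign sequences of the $k$-cells of $\Cb(F)$, and the sign sequences of the tangent $k$-cells of $\Cb_d,\dots,\Cb_{N-1}$.
\end{defn}

In other words, a cell is tangent if the next bent hyperplane touches it without entering its relative interior. A vertex is never tangent.

\begin{lemma}\label{lem:record}
For $k<d$, the record $\DD_k(F)$ determines $\DD_{k+1}(F)$. A simple network has no tangent cells.
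\end{lemma}

By the first assertion, our main result gets stronger as $k$ increases.

\begin{theorem}\label{thm:main}
Let $F$ and $F'$ be any networks on $\R^d$ with $N$ node maps, and let $0\le k\le d/2$. If $\DD_k(F)=\DD_k(F')$, then $\Sg(F)=\Sg(F')$. Hence $\CC(F)$ and $\CC(F')$ have the same face poset, with the same labels. Moreover, $\Sg(F)$ can be computed from $\DD_k(F)$ in time polynomial in $N$ and $|\Sg(F)|$.
\end{theorem}

For $k=0$ this says that \emph{the sign sequences of the vertices and unbounded edges determine the face poset of every network}. If $F$ is simple, the edges are obtained by replacing one zero of a vertex by $\pm1$, and the unbounded ones are those which lie above only one vertex. We thus recover Masden's result.

The proof of Theorem \ref{thm:main} rests on the following statement, in which $P$ need not be simple or simplicial.

\begin{lemma}\label{lem:cut}
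Let $P$ be a $d$-polytope and $h$ an affine function which vanishes at no vertex of $P$. Call a face \textbf{positive} if $h>0$ on all of it, and \textbf{negative} if $h<0$ on all of it. If $0\le k\le d/2$, then the face poset of $P$ and the lists of positive and of negative $k$-faces determine the sign of $h$ at every vertex. These signs can be found in time polynomial in the number of faces.
\end{lemma}

\subsection{Sharpness}

The next theorem extends Masden's planar example about regions to every dimension of cell not covered by Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
For every $d\ge2$ there are generic, supertransversal, fully-connected networks $F_+$ and $F_-$ on $\R^d$, sharing their two hidden layers, such that $\DD_k(F_+)=\DD_k(F_-)$ for all $k>d/2$, while the face posets of $\CC(F_+)$ and $\CC(F_-)$ are not isomorphic.
\end{theorem}

Taking $k=d-1$, we see that for $d\ge3$ the adjacency graph of regions does not determine the face poset, even when its nodes are labeled by activation patterns. The tangencies and the ends in the record are also necessary.

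\begin{lemma}\label{lem:needed}
For $2\le k\le d$, the record $\DD_k(F)$ does not determine the isomorphism type of the face poset if the tangent cells are omitted. Neither does it if the ends are omitted, even for simple networks.
\end{lemma}

\section{Computing the sign sequence complex}

\subsection{Obtaining the vertices and unbounded edges}

By Theorem \ref{thm:main} it is enough to find the vertices of $\Cb(F)$. These correspond to the vertices and unbounded edges of $\CC(F)$. Let $V$ be their number. We proceed as follows.

\begin{enumerate}
\item Begin with the $2d+1$ vertices of $\Cb_d$, which are the center and the corners of $B$.
\item For $n=d+1,\dots,N$, consider each pair $u,v$ of vertices of $\Cb_{n-1}$ with $z_n(u)>0>z_n(v)$.
\begin{enumerate}
\item Test whether their sign sequences in $\Cb_{n-1}$ are compatible and the cell labeled by their join has dimension one.
\item If so, add the zero of $z_n$ on the segment $[u,v]$ as a vertex of $\Cb_n$.
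\end{enumerate}
\end{enumerate}

Unlike the algorithm of \cite{masden}, this never loops over regions, which can be exponentially more numerous. For example, the coordinate hyperplanes have $2^d$ regions, while $V=2d+1$.

\subsection{Algorithmic complexity}

\begin{theorem}\label{thm:alg}
Consider networks with rational parameters and total encoding length $\Lambda$, where the input dimension and depth are not fixed.
\begin{enumerate}
\item For every network, the vertices and unbounded edges of $\CC(F)$ can be listed, with their sign sequences, in time $V^2\Lambda^{O(1)}$.
\item For simple networks this can be done in time $V\Lambda^{O(1)}$ with working memory $\Lambda^{O(1)}$.
\item Unless $\mathrm P=\mathrm{NP}$, the vertices of $\CC(F)$ cannot be listed in time polynomial in $\Lambda$ and their number, even for networks with one hidden layer.
\end{enumerate}
\end{theorem}

\section{Conclusion and further directions}

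Masden's hypotheses serve to make the sign sequence complex cubical, but the complex can be reconstructed and computed without them. Once ends and tangencies are recorded, the cells of dimension $k$ suffice exactly when $k\le d/2$, for every $d\ge2$. The decision boundary is the subcomplex whose last sign is zero, so it is recovered as well.

Our algorithms use exact arithmetic, and we have not studied their behavior in floating point. The output size $V$ can itself be exponential in $\Lambda$. We do not know whether polynomial memory suffices in Theorem \ref{thm:alg}(1), or whether the unlabeled graph of vertices and edges of a simple network determines its face poset.

\appendix
\section{Mathematical Background and Proofs}\label{app}

\subsection{Mathematical Background}

We use the following standard facts about polyhedra \cite{ziegler}.

\begin{itemize}
\item[(P1)] Suppose a polyhedron is given by equations and weak inequalities, and some point of it satisfies all the inequalities strictly. Then such points form its relative interior, and the equations define its affine hull.
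\item[(P2)] A nonempty polyhedron containing no line has a vertex. Its tangent cone at a vertex is generated by the directions of the edges there.
\item[(P3)] The faces of a $d$-polytope $P$ which contain a given $j$-face $E$ form the face lattice of a polytope $P/E$ of dimension $d-j-1$.
\item[(P4)] Let $h$ be affine on a polytope. If $h$ has both a positive and a negative vertex, it takes all three signs on the relative interior. Otherwise its sign on the relative interior is constant, and equals its nonzero sign at a vertex, or $0$ if there is none.
\end{itemize}

The nerve theorem says that a finite union of convex polytopes is homotopy equivalent to the simplicial complex of those subfamilies which have nonempty intersection \cite{bjorner}. Homology has coefficients in $\mathbb Z/2$.

We need only two facts about generic, supertransversal networks \cite{gl,masden}. They have full measure in the parameter space of each fully-connected architecture. Each of their $k$-cells has exactly $d-k$ zero signs, so they are simple. Finally, it is NP-complete to decide whether a rational network with one hidden layer and no biases takes a positive value \cite[Theorem 18]{fgs}.

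\subsection{Proofs of the structure and reconstruction theorems}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
For any $\sigma\in\{-1,0,1\}^N$, define affine maps recursively by
\[
z_i^\sigma(x)=a_i\cdot x+b_i+\sum_{j<i,\ \sigma_j=1}w_{ij}z_j^\sigma(x).
\]
Suppose that for all $j<i$ the numbers $z_j(x)$ and $z_j^\sigma(x)$ are equal and have sign $0$ or $\sigma_j$. Then $z_i(x)=z_i^\sigma(x)$. By induction,
\begin{equation}\label{eq:cell}
\{x:s(x)\le\sigma\}=\{x:\ z_i^\sigma(x)=0\text{ if }\sigma_i=0,\ \ \sigma_iz_i^\sigma(x)\ge0\text{ if }\sigma_i\ne0\},
\end{equation}
and $z_i=z_i^\sigma$ on this polyhedron. It contains no line, because it lies in an orthant of the coordinates $z_1,\dots,z_d$.

If $\sigma\in\Sg(F)$, then (P1) identifies the relative interior. The smallest face containing a point $x\in C_\sigma$ is cut out by the inequalities which are tight at $x$, so it is $C_{s(x)}$. This describes all faces. Lastly, if $s(x)$ and $s(y)$ have join $\sigma$, then the segment $[x,y]$ lies in \eqref{eq:cell}. All node maps are affine on it, so its midpoint has sign sequence $\sigma$.
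\end{proof}

By (P1), the codimension of a cell $C_\sigma$ is the rank of the gradients of the $z_i^\sigma$ with $\sigma_i=0$. In particular, every vertex has at least $d$ zeros.

\begin{proof}[Proof of Theorem \ref{thm:cubical}]
Being a subcomplex of the cube means being closed upwards under $\le$. If this holds, a sequence with $m$ zeros begins a strictly increasing chain of $m+1$ cells. Thus $m\le d$, and $F$ is simple.

Conversely, let $F$ be simple and let $v$ be a vertex with sign sequence $\sigma$. It has exactly $d$ zeros $i_1<\dots<i_d$, and the maps $z_{i_r}^\sigma$ are affine coordinates centered at $v$. The other node maps keep their signs near $v$. Expanding \eqref{eq:net} therefore gives constants $c_{rl}$ such that
\[
z_{i_r}=z_{i_r}^\sigma+\sum_{l<r}c_{rl}\relu(z_{i_l})\qquad\text{near }v.
\]
Given a small $t\in\R^d$, let $x$ solve $z_{i_r}^\sigma(x)=t_r-\sum_{l<r}c_{rl}\relu(t_l)$ for all $r$. Then $x$ is near $v$, and $z_{i_r}(x)=t_r$ by induction on $r$. So every sequence above $\sigma$ occurs.

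Every cell has a vertex, so $\Sg(F)$ is closed upwards and pure of dimension $d$. If $\tau\ge\sigma$ has $m$ zeros, then the faces of $C_\tau$ containing $v$ form a Boolean lattice of rank $d-m$. Hence $\dim C_\tau=d-m$.
\end{proof}

The reconstruction uses the record through the following observation.

\begin{lemma}\label{lem:read}
Let $d<n\le N$ and let $C$ be a $k$-cell of $\Cb_{n-1}$. The sign sequence of $C$ and the record $\DD_k(F)$ determine the set of signs which $z_n$ takes on $C$.
\end{lemma}

\begin{proof}
The $k$-cells of $\Cb(F)$ inside $C$ are those whose sign sequence begins with that of $C$. Their relative interiors are dense in $C$. So $z_n$ is positive somewhere on $C$ exactly when one of them has entry $1$ at index $n$, and similarly for $-1$. If both nonzero signs occur, or neither does, then $0$ occurs. If exactly one occurs, then $0$ occurs if and only if $C$ is tangent.
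\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:record}]
A polytope of dimension at least $k$ is the smallest of its faces which contains all its $k$-faces. By Lemma \ref{lem:cells}, iterated joins of the $k$-cells thus give exactly the cells of $\Cb(F)$ of dimension at least $k$. Their prefixes give the cells of dimension at least $k$ in each $\Cb_{n-1}$, and dimensions can be read from lengths of chains. The set of signs of $z_n$ on a $(k+1)$-cell is the union of the sets on its facets, with $0$ added if both $1$ and $-1$ occur. Lemma \ref{lem:read} now gives $\DD_{k+1}(F)$.

If a cell of $\Cb_{n-1}$ is tangent, then $z_n$ vanishes at one of its vertices $v$. At least $d$ of $z_0,\dots,z_{n-1}$ also vanish at $v$. Suppose $F$ is simple. Then $z_0(v)=0$, and exactly $d$ of $z_1,\dots,z_N$ vanish at $v$. By Theorem \ref{thm:cubical}, $v$ is a vertex of $\CC(F)$, contrary to the choice of $T$.
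\end{proof}

We come to the central step. It detects a small positive face from the large negative faces.

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Assume $k\ge1$, as otherwise there is nothing to prove. A face of dimension at least $k$ is positive exactly when all its $k$-faces are, and likewise for negative faces. So we know both kinds in dimensions at least $k$. If $P$ itself is positive or negative, we are done. Otherwise $Q=P\cap\{h\le0\}$ is a nonempty polytope.

We find the positive $j$-faces for $j=k-1,\dots,0$ in turn. Note that $j\le d-2$. Let $E$ be a $j$-face. If it lies in a positive $(j+1)$-face, it is positive. Suppose it does not. Then every face properly containing $E$ meets $Q$.

Let $G_1,\dots,G_m$ be the facets of $P$ containing $E$, and let $U$ be their union. The polytopes $G_i\cap Q$ cover $U\cap Q$. For a nonempty index set $I$, the intersection $\bigcap_{i\in I}(G_i\cap Q)$ is empty exactly when $\bigcap_{i\in I}G_i=E$ and $E$ is positive. There are two cases.
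\begin{itemize}
\item If $E$ is not positive, the nerve of the cover is a simplex. So $U\cap Q$ is contractible.
\item If $E$ is positive, the nerve equals that of the cover of $\partial(P/E)$ by its facets. So $U\cap Q$ is homotopy equivalent to $S^{d-j-2}$.
\end{itemize}
The sets $P$ and $Q$ are convex, and $U$ is star-shaped about any point of $E$. The exact sequence of a pair and the Mayer--Vietoris sequence give
\[
H_{d-j}(P,U\cup Q)\cong\widetilde H_{d-j-1}(U\cup Q)\cong\widetilde H_{d-j-2}(U\cap Q).
\]
Consequently
\begin{equation}\label{eq:test}
E\text{ is positive}\iff H_{d-j}(P,U\cup Q)\ne0.
\end{equation}

It remains to compute this group from what we know. Subdivide $P$ by the hyperplane $h=0$, so that $U\cup Q$ is a subcomplex. The cells outside this subcomplex are the sets $G^+=G\cap\{h\ge0\}$, where $G$ runs over the faces of $P$ which are not negative and lie in no $G_i$. Here $\dim G^+=\dim G$, and for two such faces, $(G')^+$ is a facet of $G^+$ exactly when $G'$ is a facet of $G$. So the relative cellular chain complex has these faces as a basis, and its boundary map is facet incidence in $P$.

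The group in \eqref{eq:test} involves only basis elements of dimension at least
\[
d-j-1\ \ge\ d-k\ \ge\ k.
\]
In these dimensions the negative faces are known. Thus two rank computations over $\mathbb Z/2$ decide \eqref{eq:test}. At $j=0$ we obtain the positive vertices, and the others are negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We compute the sign sequences of $\Cb_n$ from $\DD_k(F)$ by induction on $n$. The complex $\Cb_d$ is a cross-polytope divided into orthants, so its sign sequences are the same for all networks.

Suppose those of $\Cb_{n-1}$ are known. By Lemma \ref{lem:cells} we know its face poset. Choose $\varepsilon>0$ smaller than every nonzero value of $|z_n|$ at a vertex of $\Cb_{n-1}$. Let $P$ be a $d$-cell of $\Cb_{n-1}$. The function $h=z_n-\varepsilon$ is affine on $P$ and vanishes at no vertex. A face is positive for $h$ exactly when $z_n>0$ on it, and negative exactly when $z_n\le0$ on it. Lemma \ref{lem:read} decides both conditions for the $k$-faces, without reference to the value of $\varepsilon$. Lemma \ref{lem:cut} then gives the vertices of $P$ at which $z_n>0$. The same argument with $h=-z_n-\varepsilon$ gives those at which $z_n<0$.

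Every vertex lies in a $d$-cell, so we now know the sign of $z_n$ at every vertex of $\Cb_{n-1}$. By (P4) we know which signs $z_n$ takes on the relative interior of each cell. These give the sign sequences of $\Cb_n$, completing the induction.

Finally, $\Sg(F)$ consists of the $\sigma$ for which $(1,\sigma)$ occurs in $\Cb_N$. Each $\Cb_n$ has at most $2|\Sg(F)|$ cells, which gives the time bound.
\end{proof}

\subsection{Proofs of sharpness}

We will write down two simple networks and then perturb them. The next lemma controls the perturbation.

\begin{lemma}\label{lem:stable}
Let $F$ be simple, and let $\Omega$ be a closed ball with all vertices of $\CC(F)$ in its interior. After any sufficiently small change of parameters within the architecture, the vertices lying in $\Omega$ have the same set of sign sequences as before.
\end{lemma}

\begin{proof}
Let $\sigma$ label a vertex $v$. The $d$ equations in \eqref{eq:cell} are independent. After a small change they have a unique solution near $v$, at which the inequalities remain strict. So $\sigma$ still labels a vertex in $\Omega$.

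Conversely, suppose $\tau$ labels a vertex in $\Omega$ for a sequence of perturbations tending to zero. Then $\tau$ has at least $d$ zeros. A limit point $x$ of these vertices satisfies $s(x)\le\tau$ in the original network. Simplicity forces $s(x)=\tau$, and $x$ is a vertex by Theorem \ref{thm:cubical}. There are finitely many possible $\tau$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The two outputs will differ in sign only at a few saddle-like vertices of the hidden complex. Every cell of dimension above $d/2$ at such a vertex will be cut by both decision boundaries.

\emph{Step 1: the networks.} Put $p=\lfloor d/2\rfloor$, $M=p+1$, $A=4M$ and $R=5M$. The input coordinates are $(u_1,y_2,\dots,y_{2p})$ if $d$ is even, and $(u_1,u_2,y_2,\dots,y_{2p})$ if $d$ is odd. The first layer consists of the coordinates themselves, the map $R-t$ for each coordinate $t$, the maps $y_i\pm1$ for $i>p$, and $u_1-A$. Define
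\[
\psi_c(t)=|t-c|+\relu(t-R),\qquad \psi=\psi_0,\qquad w(t)=\bigl||t|-1\bigr|-1+\relu(t-R).
\]
These can be written as
\begin{align*}
\psi_c(t)&=2\relu(t-c)+\relu(R-t)-R+c,\\
w(t)&=2\relu(t+1)-2\relu(t)+2\relu(t-1)+\relu(R-t)-R-2.
\end{align*}
So $\psi$ of any coordinate, $\psi_A(u_1)$, and $w(y_i)$ for $i>p$ are affine in the vector $\eta$ of first-layer activations.

If $d$ is even, put $y_1=u_1$ and $G_\pm=\psi(u_1)\pm\frac12$. If $d$ is odd, put
\[
y_1=\psi(u_1)+\psi(u_2)-M,\qquad G_\pm=|y_1|\pm\frac{\psi(u_1)-\psi(u_2)}{2M}.
\]
The second layer has the following neurons.
\begin{itemize}
\item The entries of $(I+\mathbf 1\mathbf 1^{\mathsf T})\eta+\mathbf 1$. They are always positive, and $\eta$ is an affine function of them.
\item The map $y_1$, if $d$ is odd. Its zero set is given by $|u_1|+|u_2|=M$, a square in the $u$-plane.
\item The maps $q_j=\psi_A(u_1)+\sum_{t\ne u_1}\psi(t)-j/(J+1)$ for $1\le j\le J$, where $t$ runs over the coordinates and $J$ is fixed in Step 5. Their zero sets, which we call \emph{shells}, are disjoint $\ell^1$-spheres of radius less than $1$ about the point $o=(A,0,\dots,0)$.
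\end{itemize}
The outputs are
\[
F_\pm=G_\pm+\sum_{i=2}^{p}\psi(y_i)+\sum_{i=p+1}^{2p}w(y_i).
\]
Using $|y_1|=2\relu(y_1)-y_1$ in the odd case, we see that they are affine in the second-layer activations.

\emph{Step 2: signs at the hidden vertices.} Let $K$ be the complex of the hidden neurons. Apart from the shells, it is the product of a complex in the $u$-coordinates with subdivided lines. The $u$-vertices are $0,A,R$ in the even case. In the odd case they are the points of $\{0,A,R\}\times\{0,R\}$ and the four corners of the square. A shell meets no other bent hyperplane of $K$ except the $d$ hyperplanes through $o$, and at most $d-1$ of these at a time. Hence the hidden neurons form a simple network.

Call a vertex of $K$ \emph{special} if $y_1=\dots=y_{2p}=0$ there. There is one special vertex if $d$ is even, and there are four if $d$ is odd. At each of them $F_+=-F_-\in\{\frac12,-\frac12\}$.

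We have $G_\pm\ge M$ whenever some $u$-coordinate is at least $3M$, and also at $u=0$ in the odd case. Since $\psi\ge0$ and $w\ge-1$, we get $F_\pm\ge1$ at all such points. These include the shells, the hyperplane $u_1=A$, and every vertex with $y_1\ne0$. Now take a vertex with $y_1=0$ which is not special, so that $|G_\pm|=\frac12$. If some $y_i$ equals $R$, then $F_\pm\ge R-2-p-\frac12>0$. Otherwise some $y_i$ with $i>p$ equals $\pm1$, and $F_\pm\le-\frac12$.

Thus $F_+$ and $F_-$ vanish at no vertex of $K$, so both networks are simple. Their signs agree at all vertices which are not special. Along an edge of $K$ at a special vertex $v$, exactly one of the $d$ neurons vanishing at $v$ becomes nonzero. There are three kinds of edge.
\begin{itemize}
\item[(a)] The neuron is $y_i$ with $i\le p$. The edge is unbounded, or ends at a vertex where both outputs are positive.
\item[(b)] The neuron is $y_i$ with $i>p$. The edge ends at a vertex where both outputs are negative.
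\item[(c)] The dimension $d$ is odd and the neuron is $u_1$ or $u_2$. The edge is a side of the square, and each output has opposite signs at its endpoints.
\end{itemize}

\emph{Step 3: perturbation.} Perturb the common hidden parameters and the two output layers. By Fubini's theorem, there are arbitrarily small perturbations which make both networks generic and supertransversal, and hence simple. We keep the same notation for them.

The neurons carrying $\eta$ still have positive weights and biases, so they never vanish. Before perturbation, every other node map after the first layer is at least $\alpha\|x\|-\beta$ for some $\alpha,\beta>0$. The perturbation changes it by at most $\delta(1+\|x\|)$, with $\delta$ as small as we wish. So there is a ball $\Omega$, independent of the small perturbation, outside which all node maps after the first layer are positive. We take $\Omega$ large enough for Lemma \ref{lem:stable} to apply to both networks.

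Truncate both networks with the same $B$, containing $\Omega$ in its interior, and let $\overline K$ be the truncated hidden complex. By Lemma \ref{lem:stable}, the outputs are nonzero at the vertices of $\overline K$, and their signs agree except at the special vertices. Incidence is determined by sign sequences, so the bounded edges in (a), (b) and (c) keep their endpoints. A formerly unbounded edge in (a) has no second vertex in $\Omega$. Its other endpoint in $\overline K$ therefore lies outside $\Omega$, where both outputs are positive.

\emph{Step 4: the records agree.} Let $C$ be a cell of $\overline K$ of dimension $m\ge p+1$. If $C$ has no special vertex, the two outputs have the same signs at its vertices. If $C$ has a special vertex $v$, then by Theorem \ref{thm:cubical} it contains $m$ edges at $v$ belonging to distinct neurons. Kinds (a) and (b) each account for only $p$ neurons. So $C$ contains an edge of kind (c), or edges of both kinds (a) and (b). Either way, each output has both a positive and a negative vertex in $C$.

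By (P4), the two outputs therefore subdivide $C$ into cells with the same sign sequences and dimensions. Every $k$-cell of $\Cb(F_\pm)$ arises from a cell of $\overline K$ of dimension $k$ or $k+1$. There are no tangent cells, by Lemma \ref{lem:record}. Hence $\DD_k(F_+)=\DD_k(F_-)$ for all $k\ge p+1$.

\emph{Step 5: the face posets differ.} In a simple network, call two edges at a vertex \emph{opposite} if they lie in no common $2$-cell. By Theorem \ref{thm:cubical}, this happens exactly when they replace the same zero by opposite signs. Call a class of the equivalence relation generated by opposition a \emph{curve}, and let its \emph{length} be its number of vertices. Curves and their lengths are defined by the face poset alone. Geometrically, the curves are the components of the intersections of $d-1$ bent hyperplanes.

The number of vertices of $\CC(F_\pm)$ lying on no shell is at most some $L$ which depends only on $d$. Indeed, inside $\Omega$ this number is the same as before perturbation, when the shells had no effect on the other node maps. Outside $\Omega$, every vertex is a vertex of the first-layer arrangement. We fix $J$ with $2J>\max(L,2d)$ before choosing the perturbation.

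Each shell has $2d$ vertices, and each of these lies on $d-1$ of the first-layer hyperplanes through the (perturbed) vertex $o$. So a curve through such a vertex either lies in that shell or is one of the $d$ straight lines through $o$ in which these hyperplanes meet. Each of these lines has $2J$ vertices on shells. The curves of length at least $2J$ are therefore exactly these $d$ lines.

Their vertices in $K$ are common to both networks. By Lemma \ref{lem:stable}, we may count their vertices on the decision boundaries before perturbation. Then $d-1$ of the lines lie in $u_1=A$, where both outputs are positive. The last is the $u_1$-axis. On it $F_+$ is positive, whereas $F_-$ has two zeros if $d$ is even and four if $d$ is odd. So the total length of the curves of length at least $2J$ differs between the two face posets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:needed}]
Take $N=d+1$ and $z_i=x_i$ for $i\le d$. The outputs below have the form \eqref{eq:net}, since $\relu(-t)=\relu(t)-t$.

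For the first claim, let $F_t=x_1+|x_2|+\dots+|x_d|+t$ with $t\in\{0,1\}$. The vertices of $\Cb_d$ are $0$ and $\pm Te_i$. Both outputs are negative at $-Te_1$, nonnegative at $0$, and positive at the other vertices. A cell of $\Cb_d$ of dimension at least two contains one of these other vertices. By (P4), both outputs subdivide it in the same way. So the $k$-cells of the truncated complexes have the same sign sequences for $k\ge2$. But $\CC(F_0)$ has one vertex and $\CC(F_1)$ has two.

For the second claim, use the outputs $\relu(x_1)\pm\relu(-x_1)+|x_2|+\dots+|x_d|-1$. Both networks are simple, because the outputs are nonzero at the origin. Both outputs change sign on every cone of dimension at least two of the coordinate arrangement. So the $k$-cells of the untruncated complexes have the same sign sequences for $k\ge2$. The numbers of vertices are $2d+1$ and $2d$.
\end{proof}

\subsection{Proof of the complexity bounds}

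\begin{proof}[Proof of Theorem \ref{thm:alg}]
Each coefficient of $z_i^\sigma$ is a sum of at most $2^N$ products of distinct parameters, so it has encoding length $\Lambda^{O(1)}$. By \eqref{eq:cell} and Cramer's rule, so does every vertex of $\CC(F)$. We can therefore fix in advance a valid $T$ of length $\Lambda^{O(1)}$. The vertices of every $\Cb_n$, written in lowest terms, then also have length $\Lambda^{O(1)}$.

(1) The vertices of $\Cb_n$ are those of $\Cb_{n-1}$, together with one point on each edge at whose endpoints $z_n$ has strictly opposite signs. By Lemma \ref{lem:cells}, two vertices lie in a common cell exactly when their sign sequences are compatible, and the smallest such cell is labeled by their join. They are the endpoints of an edge exactly when that cell has dimension one. This is a rank computation on the equations in \eqref{eq:cell}. So the procedure of Section 4.1 is correct.

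No vertex is ever discarded, so every $\Cb_n$ has at most $V$ vertices. At most $NV^2$ pairs are tested, each in time $\Lambda^{O(1)}$.

(2) At a vertex of a simple network, Theorem \ref{thm:cubical} gives the sign sequences of the $2d$ edges. From \eqref{eq:cell} we find the other endpoint of each edge, or learn that it is unbounded, in time $\Lambda^{O(1)}$.

Let $v_0$ be the vertex where $z_1=\dots=z_d=0$. The map $\mu=(|z_1|,\dots,|z_d|)$ is affine on each cell. If $v\ne v_0$ is a vertex, then an initial piece of the segment from $v$ to $v_0$ lies in one cell, and $\mu$ decreases lexicographically along it. By (P2), $\mu$ decreases lexicographically along some edge of that cell at $v$. Any such edge is bounded, since $\mu\ge0$. Define the parent of $v$ to be the other endpoint of the first such edge at $v$, in the lexicographic order of sign sequences.

This defines a spanning tree rooted at $v_0$. The parent and the ordered list of children of a vertex can be computed from that vertex alone. Reverse search \cite{af}, which traverses the tree depth first and recomputes these lists instead of storing them, uses time $\Lambda^{O(1)}$ per vertex and memory $\Lambda^{O(1)}$. Each unbounded edge is reported at its unique vertex.

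(3) Let $g$ be a network with one hidden layer and no biases. Prepend hidden neurons $x_1,\dots,x_d$ with output weight zero, and put $F=g-1$. The hidden complex is a fan of pointed cones, whose only vertex is the origin. So $\CC(F)$ has a second vertex exactly when $g$ is positive on a ray of this fan. Since $g$ is linear on each cone, this happens exactly when $g$ takes a positive value.

Suppose the vertices could be listed in time polynomial in $\Lambda$ and their number. Run that algorithm for the time allowed when there is one vertex. It halts with a single vertex if and only if $g$ is nowhere positive. By \cite[Theorem 18]{fgs}, this gives $\mathrm P=\mathrm{NP}$.
\end{proof}

\end{document}
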